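# Extended states at the band centre of the Bethe lattice: a non-perturbative approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strong and sufficiently regular random potential localizes all states of the Bethe lattice. We prove that purely off-diagonal disorder behaves differently. For i.i.d. and almost surely non-zero couplings, with an otherwise arbitrary law, the spectrum is purely absolutely continuous in an interval around zero energy. If each coupling vanishes with probability $1-p$, the infinite clusters carry absolutely continuous spectrum as soon as $p>(k+1)^{k-1}/k^k$, where $k+1\ge3$ is the degree. The same holds on the Poisson Galton–Watson tree of mean $c>e$. For bounded non-zero couplings with a finite positive density at the origin, we also prove the cusp $|E|^{(k-1)/2}$ of the density of states conjectured by Bapst and Semerjian when $k=2,3,4$, and find a logarithmic correction when $k=5$.

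## I. Introduction

Since Anderson's work [1] it has been understood that disorder can stop a quantum particle. Whether it does depends on its symmetries as well as its strength. If the lattice is bipartite and only the hopping amplitudes are random, the spectrum is symmetric and $E=0$ is a special energy. Antoniou and Economou [2] argued that such disorder never localizes the centre of the band, and Gade and Wegner [3] explained the role of the symmetry in field-theoretic terms. Letting some amplitudes vanish leads to quantum percolation, where one asks whether an infinite cluster supports extended states.

The Bethe lattice has long served as a testing ground for these questions [4]. For a random potential, localization is known at strong disorder [5]. Absolutely continuous spectrum is known at weak disorder [6–10], and the mobility edge has been located at large degree [11]. For off-diagonal disorder, absolutely continuous spectrum has been obtained near a non-random situation: for weakly fluctuating couplings [12], for percolation with $p$ close to one [13], and for Galton–Watson trees with concentrated offspring, including Poisson trees of large mean [14]. Quantum percolation on regular trees is also the subject of the recent preprint [15].

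Several works point to a special behaviour at $E=0$. Bordenave, Lelarge and Salez [16] computed the weight of the kernel on Galton–Watson trees. Following Bauer and Golinelli [17], Coste and Salez [18] showed that on the Poisson tree the mean spectral weight of $[-\epsilon,\epsilon]\setminus\{0\}$ is $o(\epsilon)$ for $c<e$ and not for $c>e$. This is a property of the averaged measure and does not determine the spectral type. For Lévy matrices, whose limiting tree has infinite degree, Bordenave and Guionnet [19] proved delocalization at small energy.

Our starting point is Appendix A of the paper of Bapst and Semerjian [20] on Lifshitz tails. They considered a purely imaginary solution of the Green function recursion at $E=0$ and determined its tails heuristically. From these they conjectured that
$$
\rho(E)\simeq\rho(0)-\alpha|E|^{(k-1)/2}\tag{1}
$$
for couplings with a finite density at zero. They noted that their passage from imaginary to real energies lacked a justification. We carry out this passage. It settles (1) for $k\le5$, and it also produces extended states at every strength of the disorder.

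The idea is the following. The zero-energy recursion has at most one solution giving weight to the open upper half-plane, and this solution is isolated among the possible limits of the law of the Green function as $z\to0$. The set of these limits is connected. If the solution is reached along the imaginary axis, it is therefore also reached from the real axis.

Several tools come from earlier work. The classification of limiting laws was used at weak disorder in [7]. The hyperbolic convexity inequality (6) and the use of two-step estimates come from [8, 12], and the inversion of the linearized recursion follows the approach of [6].

Section II defines the models and states the results. Section III solves the recursion at zero energy. Sections IV and V contain the proofs for the spectral type and for the density of states, and Sec. VI concludes. Three technical points are treated in the Appendices.

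## II. Definitions and results

### A. Random hopping and percolation on trees

We consider two trees with root $0$: the Bethe lattice of degree $k+1$ with $k\ge2$, and the Galton–Watson tree with Poisson offspring of mean $c>0$. The latter is the local limit of Erdős–Rényi graphs. The edges carry i.i.d. real couplings $J_{ij}=J_{ji}$, and
$$
(H\varphi)_i=\sum_{j\in\partial i}J_{ij}\varphi_j .
$$
On the Bethe lattice we set $p=\mathbb P[J\ne0]>0$. On the Poisson tree we assume $J\neq0$, since vanishing couplings only change $c$. Clusters are the components formed by the non-zero couplings. We write $w$ for the variable $J^2$ conditioned on $J\neq0$. Unless stated otherwise, nothing is assumed on its law. The operator $H$ is almost surely essentially self-adjoint on finitely supported vectors (Appendix A).

Let $\mathbb H$ be the open upper half-plane and $G(z)=\langle0|(H-z)^{-1}|0\rangle$ for $z\in\mathbb H$. Let $X(z)$ be the Green function at a vertex other than the root, for the restriction of $H$ to this vertex and its descendants. The resolvent identity gives
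$$
X(z)=-\Big(z+\sum_{i=1}^{\xi}w_iX_i(z)\Big)^{-1}.\tag{2}
$$
The variables on the right are independent, and the $X_i$ are copies of $X$. The generating function of $\xi$ is
$$
\phi(s)=(1-p+ps)^k\quad\text{or}\quad\phi(s)=e^{c(s-1)}.
$$
The same formula gives $G$, with $k+1$ in place of $k$ on the Bethe lattice. Since trees are bipartite, $X(-\bar z)=-\overline{X(z)}$.

We denote by $\nu_z$ the law of $X(z)$, viewed on the compact space $\overline{\mathbb H}=\mathbb H\cup\mathbb R\cup\{\infty\}$. For Lebesgue-almost every $E$, the boundary values $X(E+i0)$ and $G(E+i0)$ are almost surely finite and non-zero. The absolutely continuous part of the spectral measure of the root has density $\pi^{-1}\operatorname{Im}G(E+i0)$. The density of states $\rho$ is the average of the full spectral measure of the root.

### B. Extended states around zero energy

**Theorem 1 (off-diagonal disorder).** *On the Bethe lattice, assume $\mathbb P[J=0]=0$. There is a deterministic $\epsilon>0$ such that, almost surely, $(-\epsilon,\epsilon)$ is contained in the spectrum of $H$ and the spectrum is purely absolutely continuous there.*

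For diluted trees the relevant condition is
$$
p>p_*=\frac{(k+1)^{k-1}}{k^k}\quad\text{(Bethe lattice)},\qquad c>e\quad\text{(Poisson tree)}.\tag{3}
$$
These are the thresholds at which a core survives the Karp–Sipser leaf removal [21, 22]. We have $p_*=3/4$ for $k=2$, and $p_*$ is always less than $e$ times the classical threshold $1/k$.

A set $\mathcal E\subset\mathbb R$ has density one at zero if $|\mathcal E\cap[-\epsilon,\epsilon]|/2\epsilon\to1$ as $\epsilon\to0$.

**Theorem 2 (percolation).** *For either tree and any law of $w$, there are a deterministic set $\mathcal E$ of density one at zero and a random variable $g\in[0,\infty]$ with the following properties.*

*(i) As $E\to0$ in $\mathcal E$, $X(E+i0)$ converges in law to $ig$. Moreover $\mathbb P[0<g<\infty]>0$ if and only if (3) holds.*

*(ii) Under (3), for all sufficiently small $E\in\mathcal E$, $\operatorname{Im}G(E+i0)>0$ almost surely on the event that the cluster of the root is infinite. On this event the cluster therefore almost surely carries absolutely continuous spectrum.*

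*(iii) If $w$ has no atoms, or if $p=1$ on the Bethe lattice, $\mathcal E$ can be taken of full Lebesgue measure.*

The quantity $4\operatorname{Im}X/|X+i|^2$ is the probability of transmission into the tree from an ideal wire, in the setting of [23]. By (i) its average tends to $\mathbb E[4g/(1+g)^2]$. Thus (3) is the exact threshold for conduction at the band centre. We do not claim that absolutely continuous spectrum is absent below it.

### C. The singularity of the density of states

**Theorem 3.** *On the Bethe lattice, assume $|J|\le1$ and $\mathbb P[|J|\le t]\sim\beta t$ as $t\to0$, with $0<\beta<\infty$. Then $\rho$ has a continuous positive density near zero, and*
$$
D=\frac{\sqrt\pi}{2}\,\beta\,\mathbb E[g^{-1/2}]
$$
*is finite and positive. As $E\to0$,*
$$
\rho(0)-\rho(E)\sim
\begin{cases}
\dfrac{D^{k+1}}{2\,\Gamma\!\left(\frac{k+1}2\right)\sin\frac{\pi(k-1)}4}\;|E|^{(k-1)/2},&k=2,3,4,\\[3ex]
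\dfrac{D^6}{2\pi}\;E^2\ln\dfrac1{|E|},&k=5.
\end{cases}
$$
*For $k\ge6$, $\rho(E)-\rho(0)=O(E^2)$.*

This covers the uniform law on $[-1,1]$ and the three degrees studied numerically in [20].

## III. The recursion at zero energy

### A. The weights of zero and infinity

For a law $\nu$ on $\overline{\mathbb H}$, let $\mathcal T\nu$ be the law of $-1/\sum_{i\le\xi}w_iX_i$, where the $X_i$ are independent with law $\nu$. By convention an empty sum is $0$, a sum with an infinite term is $\infty$, and $x\mapsto-1/x$ exchanges $0$ and $\infty$. We attach four weights to $\nu$:
$$
a=\nu(\{\infty\}),\qquad b=\nu(\{0\}),\qquad r=\nu(\mathbb R\setminus\{0\}),\qquad m=\nu(\mathbb H).
$$

The decreasing map $\psi(x)=\phi(1-x)$ has a unique fixed point $x_*$ in $[0,1]$. Let $\theta=|\psi'(x_*)|$ and $F=\psi\circ\psi$. Let $a_*$ be the smallest fixed point of $F$ in $[0,1]$, and put
$$
b_*=1-\psi(a_*),\qquad m_*=1-a_*-b_* .
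$$
Then $\phi(b_*)=a_*$, and
$$
a\ge F(a)\ \Longrightarrow\ a\ge a_* .\tag{4}
$$
Appendix B shows that (3) is equivalent to $\theta>1$, and that $m_*=0$ when (3) fails. Under (3), the fixed points of $F$ are exactly $a_*<x_*<\psi(a_*)$, so that $m_*>0$, and
$$
\lambda:=F'(a_*)=\phi'(b_*)\,\phi'(1-a_*)<1.\tag{5}
$$
For $p=1$ we have $a_*=b_*=0$.

### B. Uniqueness

**Proposition 4.** *Under (3), $\mathcal T$ has at most one fixed point with weights $(a,b,r,m)=(a_*,b_*,0,m_*)$.*

*Proof.* For such a fixed point, the output lies in $\mathbb H$ exactly when no input is infinite and at least one lies in $\mathbb H$. The law conditioned on $\mathbb H$ therefore solves the same equation with an offspring number $\hat\xi\ge1$, whose generating function is
$$
\hat\phi(s)=\frac{\phi(b_*+m_*s)-\phi(b_*)}{m_*}.
$$
By (5), $\mathbb P[\hat\xi=1]\,\mathbb E[\hat\xi]=\lambda$. In particular $\phi'(b_*)=\mathbb P[\hat\xi=1]\le\lambda<1$.

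Take two such conditioned laws. Their couplings form a convex, weakly compact set. Applying the recursion to both coordinates, with the same $\hat\xi$ and $w_i$, maps this set continuously into itself. The Schauder–Tychonoff theorem gives an invariant coupling $(X,X')$.

On $\mathbb H^2$ define
$$
\gamma(x,x')=\frac{|x-x'|^2}{\operatorname{Im}x\,\operatorname{Im}x'}.
$$
It is unchanged when $x\mapsto-1/x$ or $x\mapsto wx$ is applied to both arguments. By Cauchy–Schwarz,
$$
\gamma\Big(\sum_ix_i,\sum_ix_i'\Big)\le\sum_i\frac{\operatorname{Im}x_i}{\sum_j\operatorname{Im}x_j}\,\gamma(x_i,x_i'),\tag{6}
$$
with equality only if $(x_i-x_i')/\operatorname{Im}x_i'$ does not depend on $i$. Let $M$ be the essential supremum of $\gamma=\gamma(X,X')$. We assume $0<M\le\infty$ and derive a contradiction.

*The supremum is not attained.* Suppose $M<\infty$ and let $q=\mathbb P[\gamma=M]$. By (6), $q\le\hat\phi(q)$. Since $\hat\phi(s)<s$ on $(0,1)$, $q$ is $0$ or $1$.

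If $q=1$, equality holds in (6). As $\mathbb P[\hat\xi\ge2]>0$, two independent copies of $(X-X')/\operatorname{Im}X'$ are then almost surely equal, so this ratio is a constant $\zeta\ne0$. The sums $S=\sum w_iX_i$ and $S'=\sum w_iX_i'$ satisfy $S-S'=\zeta\operatorname{Im}S'$. Hence
$$
\frac{\zeta\operatorname{Im}S'}{SS'}=X-X'=\zeta\operatorname{Im}X'=\frac{\zeta\operatorname{Im}S'}{|S'|^2}.
$$
This forces $S=\overline{S'}$, which is impossible in $\mathbb H$. Thus $\gamma<M$ almost surely, as is also the case when $M=\infty$.

*Shielded vertices.* Run the recursion through $2n$ generations, starting from independent copies of $(X,X')$. For a vertex $v$ of the last generation, replace its pair by an arbitrary pair with $\gamma<M$, keeping everything else fixed. Let $M_v\le M$ be the supremum of the resulting values of $\gamma$ at the top.

Let $v_0,\dots,v_{2n}=v$ be the path from the top to $v$. Call $j\ge1$ a branching index if $v_j$ has a sibling. In that case let $(\sigma_j,\sigma_j')\in\mathbb H^2$ be the weighted sum of the siblings' pairs. Call $v$ shielded if it has branching indices of both parities. We claim that then $M_v<M$.

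Choose consecutive branching indices $i<j$ with $j-i$ odd. Whatever the pair at $v$, the values at $v_{j-1}$ are bounded by $1/\operatorname{Im}\sigma_j$ and $1/\operatorname{Im}\sigma_j'$. The values at $v_i$ are obtained from these by an even number of maps $x\mapsto-1/(wx)$. They are fixed multiples of them, and so are bounded too. After adding $(\sigma_i,\sigma_i')$, the pair stays in a compact subset of $\mathbb H^2$, on which $\gamma$ is bounded. Furthermore the weight of $(\sigma_i,\sigma_i')$ in (6) is bounded below, and $\gamma(\sigma_i,\sigma_i')<M$.

Whether $M$ is finite or infinite, $\gamma$ at $v_{i-1}$ is thus at most some $M'<M$. By (6), the value at the top is at most the maximum of $M'$ and finitely many numbers $\gamma(\sigma_l,\sigma_l')<M$. This proves the claim.

*Counting.* If $\gamma>t$ at the top, then (6) provides a vertex $v$ whose pair has $\gamma>t$, and also $M_v>t$. Since $M_v$ does not depend on the pair at $v$,
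$$
\mathbb P[\gamma>t]\le\mathbb P[\gamma>t]\;\mathbb E\,\#\{v:M_v>t\}.
$$
Divide by $\mathbb P[\gamma>t]$ and let $t\uparrow M$. By dominated convergence, the mean number of unshielded vertices is at least one. On the other hand, the mean number of vertices with no branching index of a given parity is $(\mathbb P[\hat\xi=1]\,\mathbb E[\hat\xi])^n=\lambda^n$. Thus $1\le2\lambda^n$ for all $n$, contradicting (5). Hence $M=0$ and the two laws coincide. ∎

### C. Existence

**Proposition 5.** *Under (3), $\nu_{i\eta}$ converges as $\eta\downarrow0$ to a fixed point $\nu_*$ of $\mathcal T$. It is carried by $i[0,\infty]$ and has weights $(a_*,b_*,0,m_*)$.*

*Proof.* In this proof write $X(i\eta)=ig$, so that $g=1/(\eta+\sum w_ig_i)$. This expression is continuous in $\eta\ge0$ and $g_i\in[0,\infty]$. Every limit law is therefore a fixed point of $\mathcal T$, with $r=0$, $a=\phi(b)$ and $b=1-\psi(a)$. Hence $F(a)=a\le\psi(a)$, so $a=a_*$ or $a=x_*$.

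By Proposition 4 it suffices to exclude $a=x_*$. Suppose then that, along a sequence $\eta\downarrow0$, $g$ tends in law to a variable equal to $\infty$ with probability $x_*$ and to $0$ otherwise.

*A confinement estimate.* Choose $L$ such that $\theta_1=\theta\,\mathbb P[L^{-1}\le w\le L]>1$, and an odd $n$ such that $\theta_1^{2n}>2$. The maps
$$
u\mapsto-\ln(we^u+s),\qquad w\in[L^{-1},L],\quad s\in[0,1],\tag{7}
$$
are decreasing and 1-Lipschitz, and increase $|u|$ by at most $\ln(L+1)$. Put $R=n\ln(L+1)$. A composition $f$ of $n$ such maps is decreasing and 1-Lipschitz. It satisfies $|f(u)|\le|u|+R$ and has a unique fixed point $u_f$, with $|u_f|\le R$.

Let $f,h$ be i.i.d. random compositions of this kind, and let $W\ge3R$. We claim that
$$
\mathbb P\big[|h(f(u))|\le W\big]\ge\tfrac12\qquad\text{whenever }|u|\le W.\tag{8}
$$
This is clear for $|u|\le R$. For $R<u\le W$ we have $2u_f-u\le f(u)\le u_f$, and so
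$$
-2R\le h(f(u))\le\max\{u_h,\ u+2(u_h-u_f)\}.
$$
The right side is at most $W$ if $u_h\le u_f$, which has probability at least $1/2$. The case $u<-R$ is symmetric.

*Counting.* Fix $0<\delta<e^{-W-2R}$. Call a child $i$ free if $w_i\in[L^{-1},L]$, all its siblings have $g_j\le\delta$, and
$$
s_i=\eta+\sum_{j\ne i}w_jg_j\le1 .
$$
Neither this condition nor the pair $(w_i,s_i)$ involves the subtree below $i$. The mean number $\theta_\eta$ of free children tends to $\phi'(1-x_*)\,\mathbb P[L^{-1}\le w\le L]=\theta_1$.

Count the paths of $2n$ free steps from the top for which $|\ln g|\le W$ at both ends. Along such a path $\ln g$ evolves by the maps (7), so $g>\delta$ at every vertex. There is at most one such path, because at the point where two of them separated neither child could be free.

Let $q=\mathbb P[|\ln g|\le W]$. In the expected count each generation contributes a factor $\theta_\eta$ and an independent copy of a random map (7). Therefore (8) gives
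$$
q\ge\tfrac12\theta_\eta^{2n}q .
$$
It follows that $q=0$ for all small $\eta$ in the sequence.

To contradict this, choose $j\ge1$ with $\mathbb P[\xi=j]>0$, and $w_0>0$ in the support of $w$. The positive fixed point $g_\eta$ of $x\mapsto1/(\eta+jw_0x)$ attracts $[0,1/\eta]$ uniformly. With positive probability, any prescribed number of generations are $j$-ary with weights as close to $w_0$ as desired. By monotonicity of the recursion, $g_\eta$ belongs to the support of $g$. Since $g_\eta\to(jw_0)^{-1/2}$, we get $q>0$ for small $\eta$, provided $W$ was chosen larger than $\frac12|\ln jw_0|$. ∎

## IV. Proofs for the absolutely continuous spectrum

### A. Limits of the recursion

Away from the imaginary axis, two large terms in (2) can cancel, so a limit law need not be a fixed point of $\mathcal T$. The next lemma bounds the defect.

**Lemma 6.** *There is a set $\mathcal E_0$ of density one at zero with the following property. Let*
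$$
\mathcal D=\{z\in\mathbb H:\ |\operatorname{Re}z|\le\operatorname{Im}z\ \text{ or }\ \operatorname{Re}z\in\mathcal E_0\}.
$$
*Every limit point $\nu$ of $\nu_z$, as $z\to0$ in $\mathcal D$, satisfies*
$$
a\ge a_*,\qquad b\ge b_*,\qquad\sup_B|\nu(B)-\mathcal T\nu(B)|\le\phi''(1)(a-a_*)^2.\tag{9}
$$
*If $p=1$ or $w$ has no atoms, one can take $\mathcal E_0=\mathbb R$.*

*Proof.* Let $z_n\to0$ and $\nu_{z_n}\to\nu$. By Skorokhod's representation, take independent sequences $X_i^{(n)}\to X_i$ converging almost surely, with laws $\nu_{z_n}$ and $\nu$. Put $S_n=z_n+\sum_{i\le\xi}w_iX_i^{(n)}$.

If $S_n\to\sum w_iX_i$ in probability outside an event of probability $\delta$, then $\nu$ and $\mathcal T\nu$ dominate a common measure of mass $1-\delta$. They then differ by at most $\delta$ on any Borel set. This convergence holds whenever at most one $X_i$ is infinite. That proves (9) for $p=1$, where $a_*=b_*=0$.

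Suppose $w$ has no atoms. On $\{X_i=\infty\}$, condition on everything except $w_i$. The probability of $|S_n|\le K$ is at most
$$
\sup_x\mathbb P\big[|w-x|\le K/|X_i^{(n)}|\big],
$$
which tends to zero. Hence $\nu=\mathcal T\nu$. It follows that $b=1-\psi(a)$ and $a\ge\phi(b)=F(a)$, and (4) gives (9).

In the general case, write $X(z)=\int(x-z)^{-1}\mu(dx)$ and let $\kappa=\mu(\{0\})$. Appendix C shows that $a_0=\mathbb P[\kappa>0]\ge a_*$. It also constructs $\mathcal E_0$ such that
$$
-zX(z)\to\kappa\quad\text{in probability as }z\to0\text{ in }\mathcal D.\tag{10}
$$
Passing to a subsequence, we can arrange in the representation that $-z_nX_i^{(n)}\to\kappa_i$ as well. If some $\kappa_i>0$, then $X_i=\infty$ and $-z_nS_n\to\sum w_j\kappa_j>0$, so $S_n\to\infty$. Thus $a\ge a_0\ge a_*$ and $b\ge1-\psi(a_0)\ge b_*$.

Convergence can now fail only if two children have $X_i=\infty$ and $\kappa_i=0$. This has probability at most $\phi''(1)(a-a_0)^2$. ∎

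### B. A connectedness argument

**Proposition 7.** *Under (3), $\nu_z\to\nu_*$ as $z\to0$ in $\mathcal D$.*

*Proof.* Let $\Lambda$ be the set of limit points. The set
$$
\mathcal D_\epsilon=\{z\in\mathcal D:\ |\operatorname{Re}z|<\epsilon,\ \operatorname{Im}z<\epsilon\}
$$
is connected, since each of its vertical segments meets the central cone. The map $z\mapsto\nu_z$ is continuous on $\mathbb H$. Therefore $\Lambda$ is a decreasing intersection of compact connected sets, namely the closures of $\{\nu_z:z\in\mathcal D_\epsilon\}$, and is itself connected. It contains $\nu_*$ by Proposition 5. It remains to show that $\nu_*$ is isolated in $\Lambda$.

The condition $m>m_*-\delta$ defines a neighbourhood of $\nu_*$. Let $\nu\in\Lambda$ satisfy it, and put $d=a-a_*$. By (9), the numbers $d$, $b-b_*$ and $r$ are non-negative, and their sum is less than $\delta$.

A sum of inputs vanishes only if all of them vanish or at least two are real and non-zero. It is real and non-zero only if all are real and not all vanish. Hence
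$$
\begin{aligned}
\mathcal T\nu(\{0\})&=1-\psi(a),\\
\mathcal T\nu(\{\infty\})&\le\phi(b)+\phi''(1)r^2,\\
\mathcal T\nu(\mathbb R\setminus\{0\})&\le\phi(b+r)-\phi(b).
\end{aligned}
$$
Combining these with (9),
$$
d\le F(a_*+d)-F(a_*)+C(d^2+r^2),\qquad r\le\phi'(b+r)\,r+Cd^2 .
$$
Recall that $F'(a_*)=\lambda$ and $\phi'(b_*)\le\lambda$. Adding the two inequalities gives $d+r\le(\lambda+C'\delta)(d+r)$.

For small $\delta$ this forces $d=r=0$. Then (9) shows that $\nu$ is a fixed point of $\mathcal T$, with $b=b_*$. Proposition 4 gives $\nu=\nu_*$. ∎

*Proof of Theorem 2.* Obtain $\mathcal E$ from $\mathcal E_0$ by removing the null set of energies at which the boundary values are not almost surely finite and non-zero. Part (iii) then follows from Lemma 6.

Under (3), part (i) follows from Proposition 7, with $ig$ distributed as $\nu_*$. If (3) fails, then $a_*+b_*=1$, and (9) shows that every limit law equals $a_*\delta_\infty+b_*\delta_0$.

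For (ii), let $q=\mathbb P[\operatorname{Im}X(E+i0)=0]$. By (2), this imaginary part vanishes exactly when those of all the children do, so $q=\phi(q)$. By (i), $q<1$ for small $E\in\mathcal E$. Hence $q$ is the extinction probability.

The imaginary part vanishes on finite trees, so it is almost surely positive on infinite ones. The recursion at the root transfers this to $G$. Fubini's theorem then shows that, almost surely on an infinite cluster, $\operatorname{Im}G(E+i0)>0$ on a set of positive measure. ∎

### C. Absence of singular spectrum

From now on we work on the Bethe lattice with $p=1$. Then $\mathcal D=\mathbb H$ and $\nu_*(\mathbb H)=1$. Define
$$
Y(x)=\frac{\operatorname{Im}x}{1+|x|^2}=Y(-1/x).
$$
The sets $\{Y\ge t\}$, $t>0$, are compact in $\mathbb H$. Write $Y_v=Y(X_v(z))$, and take $|z|\le1$.

Suppose the weights in the two generations below $v$ lie in $[L^{-1},L]$. We claim that at least two grandchildren $u$ of $v$ satisfy $Y_u\le C_LY_v$.

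Let $i$ be a child with maximal $|X_i|$. The denominator in (2) has modulus at most $1+kL|X_i|$, so
$$
Y_v\ge c_L\,\frac{\operatorname{Im}X_l}{1+|X_i|^2}\qquad\text{for every child }l.\tag{11}
$$
In particular $Y_v\ge c_LY_i$. There are two cases.

- If $|X_i|\le1$, then (11) gives $Y_v\ge c_LY_l/2$ for every child $l$. Each $l$ in turn has a child $u$ with $Y_l\ge c_LY_u$.
- If $|X_i|>1$, we have $\operatorname{Im}X_i\ge L^{-1}|X_i|^2\operatorname{Im}X_u$ for every child $u$ of $i$. Then (11) gives $Y_v\ge c_LY_u/2L$.

This proves the claim. Iterating it, if the weights in four generations lie in $[L^{-1},L]$, then at least four of the $K=k^4$ descendants in the fourth generation have $Y_u\le C_L^2Y_v$.

We handle extreme couplings through an event that does not depend on $z$. Every vertex is robust of order $0$. A vertex is robust of order $n+1$ if the weights in the four generations below it lie in $[L^{-1},L]$ and at most one of its $K$ descendants fails to be robust of order $n$. It is *robust* if it is robust of every order.

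The failure probabilities satisfy $q_0=0$ and $q_{n+1}\le\delta_L+K^2q_n^2$, where $\delta_L\to0$ as $L\to\infty$. For large $L$, a vertex is therefore robust with probability at least $1-2\delta_L$.

Let $u(t)=K^{3/2}\,\mathbb P[v\text{ is robust},\ Y_v\le t]$. On this event, at least three descendants in the fourth generation are robust and have $Y\le C_L^2t$. Their subtrees are independent, so
$$
u(t)\le u(C_L^2t)^3 .
$$
By Proposition 7 there are $t_0,\epsilon_0>0$, independent of $L$, such that $u(t_0)\le1/2$ for $|z|<\epsilon_0$. Hence $u(t_0C_L^{-2n})\le2^{-3^n}$. For every $L$ we obtain
$$
\sup_{z\in\mathbb H,\,|z|<\epsilon_0}\mathbb E\big[\mathbf 1_{\{v\text{ robust}\}}\,Y_v^{-2}\big]<\infty .\tag{12}
$$
In particular, the laws $\nu_z$ with $|z|<\epsilon_0$ are tight in $\mathbb H$.

*Proof of Theorem 1.* For a neighbour $1$ of the root, $|G|\le1/(w_1Y_1)$. Consider the event that this neighbour is robust and $w_1\ge1/L$. By (12) and Fatou's lemma, almost surely on this event,
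$$
\liminf_{\eta\downarrow0}\int_{-\epsilon_0/2}^{\epsilon_0/2}|G(E+i\eta)|^2\,dE<\infty .
$$
The measures $\pi^{-1}\operatorname{Im}G(E+i\eta)\,dE$ converge weakly to the spectral measure of the root. That measure thus has an $L^2$ density on $(-\epsilon_0/2,\epsilon_0/2)$.

Letting $L\to\infty$, this holds almost surely. By homogeneity it holds at every vertex. Finally, Theorem 2 shows that the density is positive almost everywhere near zero. ∎

## V. Proofs for the density of states

We now make the assumptions of Theorem 3, so that $w\le1$ and $\mathbb P[w\le t]\le C\sqrt t$ for all $t$.

For small real $E>0$, let $\nu_E$ be a limit point of $\nu_{E+i\eta}$ as $\eta\downarrow0$. Let $\nu_{-E}$ be its image under $x\mapsto-\bar x$, and let $\nu_0=\nu_*$. By tightness these laws are carried by $\mathbb H$ and solve (2). Below, $z$ is a small point of $\mathbb H\cup\mathbb R$. We write
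$$
\Sigma_j=\sum_{i\le j}w_ig_i,
$$
with $g_i$ independent copies of the variable $g$ of Theorem 2.

### A. A moment bound

We first show that
$$
\sup_z\mathbb E\big[(\operatorname{Im}X)^{-1/2}\big]<\infty .\tag{13}
$$
By Fatou's lemma it suffices to treat $z\in\mathbb H$. Then $U=1/\operatorname{Im}X$ is bounded, so $N=\mathbb E\sqrt U$ is finite. Put $Z=|X|^2/\operatorname{Im}X$. From (2) and Cauchy–Schwarz,
$$
Z\le\min_i\frac{U_i}{w_i},\qquad U\le2|z|^2Z+2\sum_iw_iZ_i .
$$
Consequently
$$
N\le C\,\mathbb E\sqrt Z\le C\int_0^\infty\mathbb P[U/w>s^2]^2\,ds .
$$
The probability here is at most $CN/s$. By tightness it is also at most $\delta$ for $s\ge s_0(\delta)$, uniformly in $z$. Thus $N\le Cs_0(\delta)+C'\delta N$, and a small $\delta$ gives (13).

In particular $D<\infty$. With $f_z(t)=\mathbb E[e^{itwX}]$, we also obtain
$$
|f_z(t)|\le C(1+t)^{-1/2},\qquad\mathbb P[\Sigma_j\le t]\le C_jt^{j/2}\qquad(t\ge0).\tag{14}
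$$

### B. Linear response

Let $H^\infty$ be the space of bounded holomorphic functions on $\mathbb H$. For a finite signed measure $\sigma$ on $\mathbb H$, define the seminorm
$$
\|\sigma\|=\sup\Big\{\Big|\int h\,d\sigma\Big|:\ h\in H^\infty,\ \|h\|_\infty\le1\Big\}.
$$
These test functions are locally equicontinuous, so Proposition 7 gives $\|\nu_z-\nu_*\|\to0$ as $z\to0$.

Let $\mathcal T_z(\sigma_1,\dots,\sigma_k)$ be the image of $\prod_i\sigma_i(dx_i)$ under $-1/(z+\sum w_ix_i)$, averaged over the $w_i$. It is symmetric and multilinear. Integrating one variable at a time shows that its seminorm is at most $\prod_i\|\sigma_i\|$.

The linearization $\mathcal L\sigma=k\,\mathcal T_0(\sigma,\nu_*,\dots,\nu_*)$ is dual to the operator on $H^\infty$ given by
$$
\mathcal Kh(x)=k\,\mathbb E\,h\Big(-\frac1{wx+i\Sigma_{k-1}}\Big),
$$
with $w$ independent of $\Sigma_{k-1}$.

**Lemma 8.** *The operator $1-\mathcal K$ is invertible. Hence $\|\sigma\|\le C\|\sigma-\mathcal L\sigma\|$.*

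*Proof.* In $\mathcal K^2$, restrict the two copies of $w$ and of $\Sigma_{k-1}$ to $[L^{-1},L]$. The composed maps then send $\mathbb H$ into a fixed compact subset of $\mathbb H$, so the restricted operator is compact by Montel's theorem. It tends to $\mathcal K^2$ in norm as $L\to\infty$. Thus $\mathcal K^2$ is compact, and by the Fredholm alternative it suffices to prove injectivity.

Let $h=\mathcal Kh$. The function $Q(t)=t\frac{d}{dt}h(it)$ is bounded on $(0,\infty)$ by Cauchy's estimate. Realize $g=1/\sum_{i\le k}w_ig_i$ and put $\pi_i=w_ig_ig$. These weights are positive and sum to one. Differentiating $h=\mathcal Kh$ gives
$$
Q(g_1)=-k\,\mathbb E[\pi_1Q(g)\mid g_1].
$$
By symmetry,
$$
\mathbb E|Q(g_1)|\le k\,\mathbb E\big[\pi_1|Q(g)|\big]=\mathbb E|Q(g)| .
$$
Since $g$ and $g_1$ have the same law, equality holds. So $Q(g)$ is almost surely a non-negative multiple of $-Q(g_1)$, and likewise of each $-Q(g_i)$.

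It follows that $q=\mathbb P[Q(g)\ne0]$ satisfies $q\le q^k$. If $q=1$, the independent variables $Q(g_1)$ and $Q(g_2)$ have the same argument, which is therefore constant. But $Q(g)$ has the same law and the opposite argument. Hence $q=0$, and $Q$ vanishes on the support of $g$ in $(0,\infty)$.

This support has an accumulation point in $(0,\infty)$. To see it, let $w_1$ tend to zero through positive points of its support, keeping the other variables fixed. So $h$ is constant, and $h=kh$ gives $h=0$. ∎

For $\|h\|_\infty\le1$, the function $\tilde h(s)=h(-1/s)$ satisfies
$$
|\tilde h'(s)|\le\frac1{\operatorname{Im}s},\qquad|\tilde h''(s)|\le\frac2{(\operatorname{Im}s)^2}.\tag{15}
$$
Set
$$
\epsilon_j(z)=\mathbb E\min(1,|z|/\Sigma_j),\qquad\sigma=\nu_z-\nu_{z'},\qquad\tau_{z,z'}=(\mathcal T_z-\mathcal T_{z'})(\nu_{z'},\dots,\nu_{z'}).
$$
Subtracting the two fixed-point equations expresses $\sigma-\tau_{z,z'}$ as a sum of $k$ terms $\mathcal T_z(\sigma,\dots)$, whose other arguments are $\nu_z$ or $\nu_{z'}$. Replace those arguments by $\nu_*$, and then replace $z$ by $0$ using (15). This yields
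$$
\|\sigma-\mathcal L\sigma-\tau_{z,z'}\|\le C\|\sigma\|\big(\|\nu_z-\nu_*\|+\|\nu_{z'}-\nu_*\|+\epsilon_{k-1}(z)\big).\tag{16}
$$
For small $z,z'$, Lemma 8 now gives $\|\sigma\|\le C\|\tau_{z,z'}\|$. By (15) and tightness, $z\mapsto\nu_z$ is continuous for the seminorm up to the real axis.

Taking $z'=0$ gives
$$
\delta_1:=\|\nu_E-\nu_*\|\le C\epsilon_k(E).
$$
Next add the estimates (16) for $z=\pm E$, $z'=0$, and use Lemma 8 and the second derivative bound in (15):
$$
\delta_2:=\|\nu_E+\nu_{-E}-2\nu_*\|\le C\,\mathbb E\min(1,E^2/\Sigma_k^2)+C\epsilon_k(E)\epsilon_{k-1}(E).
$$
From now on let $E>0$ and $\ell=\ln(1/E)$. By (14),
$$
\delta_1=\begin{cases}O(E\ell),&k=2,\\O(E),&k\ge3,\end{cases}
\qquad
\delta_2=\begin{cases}O(E^{3/2}),&k=3,\\O(E^2\ell),&k=4,\\O(E^2),&k\ge5.\end{cases}\tag{17}
$$

### C. The singular term

For $s\in\mathbb H$ we have $-1/s=i\int_0^\infty e^{its}dt$. Hence
$$
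\mathbb E\,G(z)=i\int_0^\infty e^{itz}f_z(t)^{k+1}\,dt .
$$
The function $x\mapsto\mathbb E[e^{itwx}]$ lies in the unit ball of $H^\infty$. By (14) and the continuity just proved, the integral extends continuously to small real $z$. So $\rho$ has the continuous even density
$$
\pi\rho(E)=\operatorname{Re}\int_0^\infty e^{itE}f_E(t)^{k+1}dt=\mathbb E\Big[\frac{\Sigma}{\Sigma^2+E^2}\Big]+R(E),\qquad\Sigma=\Sigma_{k+1}.\tag{18}
$$
Here $R(E)$ is the error made in replacing $f_E$ by the real function $f_0$. In particular $\pi\rho(0)=\mathbb E[1/\Sigma]$ is finite and positive.

Let $\Delta=f_E-f_0$. We have $|\Delta(t)|\le\min(\delta_1,C(1+t)^{-1/2})$. Since $f_{-E}=\overline{f_E}$, we also have $|\operatorname{Re}\Delta|\le\delta_2/2$. For $k=2$,
$$
|R(E)|\le C\int_0^\infty\frac{|\Delta(t)|}{1+t}\,dt=O(E\ell^2).
$$
For $k\ge3$, expand to first order in $\Delta$ and use $\operatorname{Re}(e^{itE}\Delta)=\cos(tE)\operatorname{Re}\Delta-\sin(tE)\operatorname{Im}\Delta$. This gives
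$$
|R(E)|\le C\int_0^\infty\left[\frac{\delta_2+\delta_1\min(1,tE)}{(1+t)^{k/2}}+\frac{\min(\delta_1^2,(1+t)^{-1})}{(1+t)^{(k-1)/2}}\right]dt .
$$
By (17) this is $O(E^{3/2})$ for $k=3$, $O(E^2\ell)$ for $k=4$ and $O(E^2)$ for $k\ge5$. For $k\le5$, $R(E)$ is therefore negligible compared with the term stated in Theorem 3.

It remains to evaluate the first term of (18). By dominated convergence, $f_0(t)=\mathbb E[e^{-twg}]\sim Dt^{-1/2}$ as $t\to\infty$. With $n=(k+1)/2$, Karamata's Tauberian theorem gives
$$
\mathbb P[\Sigma\le s]\sim\frac{D^{k+1}}{\Gamma(n+1)}\,s^n\qquad(s\to0).
$$
Setting $\chi(u)=1/(u(1+u^2))$, we have
$$
\mathbb E\Big[\frac1\Sigma-\frac\Sigma{\Sigma^2+E^2}\Big]=\frac1E\int_0^\infty\mathbb P[\Sigma\le Eu]\,|\chi'(u)|\,du .
$$
For $k=2,3,4$, dominated convergence and an integration by parts show that this is asymptotic to
$$
\frac{D^{k+1}E^{n-1}}{\Gamma(n)}\int_0^\infty\frac{u^{n-2}}{1+u^2}\,du=\frac{\pi D^{k+1}E^{n-1}}{2\,\Gamma(n)\sin\frac{\pi(n-1)}2}.
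$$
For $k=5$ the range $1\ll u\ll1/E$ dominates. There $|\chi'(u)|\sim3u^{-4}$, and we get $\frac12D^6E^2\ell$. For $k\ge6$ the expression is at most $E^2\,\mathbb E[\Sigma^{-3}]=O(E^2)$. Dividing by $\pi$ proves Theorem 3. ∎

## VI. Conclusions

Non-vanishing i.i.d. hopping disorder leaves an interval of extended states on the Bethe lattice, however strong it is. With dilution, conduction at the band centre is decided by the geometry alone, since the threshold (3) does not involve the law of the non-zero couplings. The same threshold governs both halves of the proof. The instability $\theta>1$ gives existence of the conducting solution, and the stability $\lambda<1$ gives its uniqueness and isolation.

Several questions remain. The connectedness argument gives no estimate on the width of the interval in Theorem 1. For diluted trees whose non-zero couplings have atoms, including ordinary quantum percolation, we obtain a set of density one at zero rather than a full interval. The only obstacle is the possible cancellation of large terms in Lemma 6. We have bounded the quantum percolation threshold from above but have not determined it. Finally, for $k\ge6$ the singular term in (1) would be smaller than $E^2$, and identifying it requires a higher-order version of Sec. V B.

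## Appendix A: Self-adjointness

Call a vertex heavy if the sum of $J^2$ over the edges to its children exceeds $K$. The edges from the other vertices to their children define an operator of norm at most $2\sqrt K$. For large $K$ we have $\mathbb E[\xi\,\mathbf 1_{\rm heavy}]<1$, so the remaining non-zero edges form finite components almost surely. Thus $H$ is a bounded perturbation of a direct sum of finite symmetric matrices, and is essentially self-adjoint.

## Appendix B: The fixed points of $F$

The Schwarzian derivative of $\psi$ equals $-(k^2-1)p^2/(2(1-px)^2)$ on the Bethe lattice and $-c^2/2$ on the Poisson tree. Negativity is preserved by composition, so $(F')^{-1/2}$ is strictly convex on $(0,1)$. Hence $F'=1$ at most twice there, and $F$ has at most three fixed points in $[0,1]$.

Fixed points other than $x_*$ come in pairs $a,\psi(a)$, on opposite sides of $x_*$. If such a pair exists, Rolle's theorem and strict convexity give $F'(x_*)=\theta^2>1$ and $F'(a_*)<1$. Conversely, if $\theta>1$, then $F(x)<x$ just to the left of $x_*$ while $F(0)\ge0$, so a pair exists. If $\theta\le1$, we therefore have $a_*=x_*$ and $m_*=0$.

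On the Bethe lattice put $y=px_*$. Then $p=y/(1-y)^k$ and $\theta=ky/(1-y)$, so $\theta>1$ means $y>1/(k+1)$, that is $p>p_*$. On the Poisson tree $\theta=cx_*$ and $c=\theta e^\theta$, so $\theta>1$ means $c>e$.

## Appendix C: The contribution of the zero modes

Write $X(i\eta)=ig$. Then $\eta g\to\kappa$ as $\eta\downarrow0$, and two steps of (2) give
$$
\frac1{\eta g}=1+\sum_i\frac{w_i}{\eta^2+\sum_jw_{ij}\,\eta g_{ij}} .
$$
Thus $\kappa>0$ whenever every child has a child with $\kappa_{ij}>0$. Hence $a_0\ge F(a_0)$, and $a_0\ge a_*$ by (4).

To prove (10), write
$$
zX(z)+\kappa=\int_{x\ne0}\frac z{x-z}\,\mu(dx).
$$
In the cone $|\operatorname{Re}z|\le\operatorname{Im}z$ this tends to zero by dominated convergence. Outside the cone we use the classical weak-type estimate for the maximal Cauchy transform [24]: for every finite positive measure $\sigma$ and every $t>0$,
$$
\Big|\Big\{E:\ \sup_{\eta>0}\Big|\int\frac{\sigma(dx)}{x-E-i\eta}\Big|>t\Big\}\Big|\le\frac{C\sigma(\mathbb R)}t .
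$$
Define, with $z=E+i\eta$,
$$
q(E)=\mathbb E\min\Big\{1,\sup_{0<\eta\le|E|}|zX(z)+\kappa|\Big\}.
$$
For $|E|\le\epsilon$ we have $|z|\le2\epsilon$ in this supremum, and the part of $\mu$ with $|x|>\sqrt\epsilon$ contributes $O(\sqrt\epsilon)$. Applying the weak-type estimate to the rest gives, for every $t>0$,
$$
\frac1{2\epsilon}\int_{-\epsilon}^{\epsilon}q(E)\,dE\le t+\frac Ct\,\mathbb E\,\mu(\{0<|x|\le\sqrt\epsilon\})+O(\sqrt\epsilon).
$$
The left side therefore tends to zero with $\epsilon$.

Let $q_n\to0$ be the average of $q$ over the shell $2^{-n-1}<|E|\le2^{-n}$. Let $\mathcal E_0$ consist, in each shell, of the points where $q\le\sqrt{q_n}$. By Markov's inequality $\mathcal E_0$ has density one at zero. Along it $q(E)\to0$, which proves (10).
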